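# Safe Active Learning with Long-Horizon Viability Guarantees in Noisy Time-Series Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe active learner for a time-series system must reject inputs that admit no safe continuation, and it should accept the others as soon as its data allow. Park et al. recover the inputs whose noiseless $m$-step rollout is safe, up to a radius of order $(1+L_f)^m/\sqrt{\log t}$ after $t$ rounds, where $L_f$ is the Lipschitz constant of the dynamics. We show that exponential growth in $m$ is unavoidable for noiseless rollouts, but disappears when safety is certified for the noisy system that is actually operated. For Gaussian noise and a permitted violation probability $p$, our radius is $O(\log^{3/2}(m/p))$ times the one-step model error. The constant is polynomial in the inverse noise level, and no Lipschitz, stability or mixing assumption is needed. The best general bounds we know grow like $\sqrt m$. With a squared-exponential kernel and safe probes in any fixed small cube, the model error is $t^{-1/2+o(1)}$. The result extends to symmetric log-concave sub-Gaussian noise. For noise with finite Fisher information, lower bounds match the dependence on the horizon up to logarithms.

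## 1 Introduction

Identifying a physical system requires informative experiments, and some experiments cause damage. Safe active learning therefore restricts the learner to queries that its current model certifies [2]. In a system with memory, the certificate must look ahead, because a harmless input may leave no way to avoid a later violation. Park et al. [1] formalized such dead ends for nonlinear autoregressive exogenous (NARX) models. Their main result, Theorem 2, states that their certificate is sound and eventually accepts every input with a positive $m$-step safety margin.

Looking ahead is expensive in that theorem. Its radius is of order $(1+L_f)^m/\sqrt{\log t}$, so the guaranteed number of rounds is doubly exponential in $m$. The guarantee also concerns a noiseless rollout, although the noise of a NARX system feeds back into its state. A rollout that rests on an unstable equilibrium can be safe forever while the real system fails within a few steps.

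Certifying the probability of a violation addresses the second issue, and a change of measure then reduces the horizon factor to $\sqrt m$ [6]. This factor reflects the fact that two nearby models become distinguishable along a long trajectory. Distinguishable models can nevertheless have almost the same risk. The change in risk is controlled by the total variation of the remaining risk along the trajectory, and this variation can be far smaller than $\sqrt m$.

In this paper, we prove that process noise makes this variation logarithmic in the horizon. Our contributions are the following.

- We certify the $m$-step violation probability of the noisy system under feedback (Theorem 1). Outputs are continuous, and no Lipschitz constant is used.
- We prove interior recovery with a radius that is polylogarithmic in $m/p$ for Gaussian noise (Theorem 2). One data budget, polynomial in the inverse noise level, then serves all horizons and risk levels (Corollary 1). The main tool is a variation bound for processes with dominated transitions (Lemma 3).
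- We prove lower bounds for the two factors in this radius. We also show that no method removes the exponential factor from the noiseless problem of [1] (Theorem 3).

## 2 Related Work

The closest result is Theorem 2 of [1]. Prajapat et al. [3] treat bounded noise and also propagate errors through geometric sums of Lipschitz constants. Under Gaussian noise, ActSafe [4] and sampling-based safe reinforcement learning [5] have polynomial horizon dependence, the latter through the simulation lemma of Kakade et al. [6]. The works [3–5] collect their data without the probes that we allow, so our comparison concerns the passage from model error to certification error. Horizon-free reinforcement learning [7] counts episodes of $m$ transitions each, whereas we count single measurements. In stochastic reachability [8], standard error bounds are linear in the horizon [9]. Infinite-horizon bounds depend on the time needed to leave the region of interest [10], which is long for a safe system.

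For finite state spaces, O'Cinneide [11] and Solan [12] proved perturbation bounds that depend on the number of states and not on mixing times. They are the nearest precedents for Theorem 2, in which the resolution of the noise replaces the number of states. The variation of a general bounded martingale can have order $\sqrt m$ [13], and the $\sqrt m$ half of Lemma 3 adapts an entropy argument of Neyman [14]. We are not aware of an earlier form of its logarithmic half. Our other ingredients are known: robust dynamic programming [15], its use with Gaussian processes [16], the likelihood-ratio analysis of log-concave shifts from differential privacy [17], information-gain bounds [18], and stable analytic extrapolation [19].

## 3 Preliminaries

This section fixes the model, the assumptions and the sets to be recovered.

**Safe active learning in time-series models.** A history $z$ lists the last $d_y\ge1$ outputs and the last $d_u-1$ inputs. An input $u$ from a finite candidate set $\mathcal U$ gives the regressor $x=(z,u)$. The system returns $y=f(x)+\varepsilon$ and a safety measurement $g(x)+\varepsilon^g$, and the history shifts to $\Phi(x,y)$. Outputs must remain in a known range $[-Y,Y]$. We write
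$$\mathcal Z=[-Y,Y]^{d_y}\times\mathcal U^{d_u-1},\qquad \mathcal X=\mathcal Z\times\mathcal U,\qquad \mathcal S=\{x\in\mathcal X:g(x)\ge0\}.$$
A regressor outside $\mathcal S$ is a violation. Fix a cube $\Omega\supseteq\mathcal X$.

As in Algorithm 2 of [1], the learner can measure $f$ and $g$ at selected safe states. In round $t$ it is offered a nonempty *probe set* $\mathcal P_t\subseteq\Omega$, determined by the past, on which $g\ge0$ is known or certified. We assume that posterior variances attain their maximum on $\mathcal P_t$.

**Assumption 1** (Noise). *The two noise sequences are independent of each other, and each is i.i.d., centered and $\sigma_\varepsilon$-sub-Gaussian. The transition noise has a known symmetric log-concave density $\nu$.*

**Assumption 2** (RKHS bound). *The functions $f$ and $g$ have norm at most $B$ in the separable RKHS of a Borel kernel $k$ on $\Omega$ with $k(x,x)\le1$.*

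**Gaussian process models and certified safety.** Our learner holds at most $2t$ observations when it computes the certificate of round $t$. Let $\mu_t^f,\mu_t^g$ and $\sigma_t$ be the posterior means and standard deviation for likelihood variance $\sigma_\varepsilon^2$. Let $\gamma_n$ be the supremum of $\frac12\log\det(I+\sigma_\varepsilon^{-2}\mathbf K)$ over Gram matrices $\mathbf K$ of $n$ points. Put
$$b_t(x)=\Big(B+\sqrt{2\gamma_{2t}+2\log(2/\delta)}\Big)\sigma_t(x),\qquad S_t^{\rm LCB}=\{x\in\mathcal X:\mu_t^g(x)\ge b_t(x)\}.$$

**Lemma 1** (Confidence bounds; Theorem 3.11 in [20]). *Let $\mathcal E_t$ be the event that $|f-\mu_t^f|\le b_t$ and $|g-\mu_t^g|\le b_t$ on $\Omega$. Under Assumptions 1–2, $\mathbb P(\bigcap_t\mathcal E_t)\ge1-\delta$.*

**Finite-horizon future safety.** For a Borel set $K\subseteq\mathcal X$, define $R_0^K=0$ and
$$Q_j^K(x)=\begin{cases}\mathbb E\,R_{j-1}^K\big(\Phi(x,f(x)+\varepsilon)\big),&x\in K,\\ 1,&x\notin K,\end{cases}\qquad R_j^K(z)=\min_{u\in\mathcal U}Q_j^K(z,u).\tag{1}$$
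Then $Q_m^K(x)$ is the least probability, over feedback continuations, that one of the $m$ regressors starting with $x$ lies outside $K$ [8].

Fix a history $z$, a horizon $m\ge2$, a risk level $p\in(0,1/4]$ and a Borel region $D\subseteq\mathcal X$. The future-safe set and its $\epsilon$-interior are
$$U^{\rm true}=\{u:Q_m^{\mathcal S}(z,u)\le p\},\qquad U^{\rm int}_\epsilon=\{u:Q_m^{D\cap\{g\ge\epsilon\}}(z,u)\le(1-\epsilon)p\}.$$
Without noise and with $D=\mathcal X$, these are the sets of [1] evaluated at the best continuation. An input is a *dead end* if $(z,u)\in\mathcal S$ but $u\notin U^{\rm true}$.

**Noise constants.** Let $\bar F(e)=\mathbb P(\varepsilon>e)$, and define $q_\tau$ by $\bar F(q_\tau)=\tau$. Our bounds use
$$H(\tau)=\frac{\nu(q_\tau)}{\tau},\qquad M=2+\big(2Y\nu(0)\big)^{d_y}|\mathcal U|^{d_u-1}.$$
Here $H(\tau)$ is the hazard rate at the upper $\tau$-quantile, and $M$ counts the histories that the noise can resolve. Three examples are:

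- Gaussian noise of variance $\sigma^2$ has $H(\tau)\le(1+\sqrt{2\log(1/\tau)})/\sigma$.
- The density $\nu(e)\propto\exp(-1/(1-e^2))$ on $(-1,1)$ has $H(\tau)\asymp\log^2(1/\tau)$.
- The density $\nu(e)\propto(1-e^2)_+^a$ has $H(\tau)\asymp\tau^{-1/(a+1)}$.

**Definition 1** (Observation condition). *The region $D$ is observed if there are constants $A,\rho>0$ with the following property for all large $t$. Every $x\in D$ has a finite representation $k(\cdot,x)=\sum_ia_ik(\cdot,\xi_i)$ with $\sum_i|a_i|\le A$, where each $\xi_i$ belongs to $\mathcal P_s$ in at least $\rho t$ rounds $s\le t$.*

This merges the two alternatives in the observation condition of [1]. We ask that reference states be offered in a fixed fraction of rounds, whereas [1] asks for one whenever their uncertainty exceeds $1/\log(e+t)$.

## 4 Risk-Certified Safe Active Learning

The method replaces the predicted rollout of [1] by a pessimistic version of (1).

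**Recursive risk.** Set $\widehat R_{t,0}=0$. For $x\notin S_t^{\rm LCB}$, set $\widehat Q_{t,j}(x)=1$. For $x\in S_t^{\rm LCB}$, set
$$\widehat Q_{t,j}(x)=\max_{|c-\mu_t^f(x)|\le b_t(x)}\mathbb E\,\widehat R_{t,j-1}\big(\Phi(x,c+\varepsilon)\big).\tag{2}$$
In both cases $\widehat R_{t,j}(z)=\min_u\widehat Q_{t,j}(z,u)$. The expectation is continuous in $c$ because the noise has a density, so these functions are well defined and Borel. By induction, $\widehat R_{t,j}$ is nondecreasing in $j$. The *greedy continuation* plays a minimizer of $\widehat Q_{t,j}(z,\cdot)$ when $j$ steps remain.

**Feasible input set.** The certified inputs are $U_t^{\rm feas}=\{u:\widehat Q_{t,m}(z,u)\le p\}$.

**Query selection rule.** Each round measures the most uncertain state of $\mathcal P_t$. It then applies the most uncertain certified input, followed by the greedy continuation. Algorithm 1 in Appendix A lists the steps.

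## 5 Theoretical Results

We first show that the certificate is sound and recovers the interior. We then show that its radius is close to optimal.

### 5.1 Safety Certification and Future-Safe Set Recovery

**Theorem 1** (Certified risk). *Suppose that Assumptions 1–2 hold. On $\mathcal E_t$, the noisy system started at $x$ under the greedy continuation leaves $\mathcal S$ within $m$ steps with probability at most $\widehat Q_{t,m}(x)$. Hence $U_t^{\rm feas}\subseteq U^{\rm true}$. If round $t$ uses risk level $p_t$, the probability that any probe or episode is unsafe is at most $\delta+\sum_tp_t$.*

Appendix B contains the proof. In particular, dead ends are excluded from the first round on.

**Theorem 2** ($\epsilon$-interior recovery). *Suppose that Assumptions 1–2 hold. Let $\eta_t=\sup_{x\in D}b_t(x)$ and $\Lambda=\log(1+m/p)$, and define*
$$\kappa=\min\big\{d_yM\Lambda,\ \sqrt{m\Lambda}\big\},\qquad \epsilon_t=\big(2+120\,\kappa\,H(p/m)\big)\eta_t.\tag{3}$$
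*With probability at least $1-\delta$, simultaneously for all $t,m,p,z,D$ and all $\epsilon\in(0,1)$ with $\epsilon\ge\epsilon_t$,*
$$U_\epsilon^{\rm int}\subseteq U_t^{\rm feas}\subseteq U^{\rm true}.\tag{4}$$
*Moreover, Algorithm 1 has the following rates, which do not depend on $m$ or $p$.*

*(i) If $D$ is observed, then $\eta_t=O((1+\gamma_{2t})/\sqrt t)$.*

*(ii) If $k$ is squared exponential and every $\mathcal P_t$ contains a fixed cube of positive side length, then $\eta_t\le t^{-1/2+o(1)}$ for $D=\mathcal X$.*

Appendix C contains the proof. For Gaussian noise, the horizon contributes at most a factor of order $\log^{3/2}(m/p)$, however unstable $f$ is. In case (i) with polylogarithmic information gain, $\min\{M^2,m\}\,\epsilon^{-2}$ rounds suffice, up to logarithms and factors independent of $m,p,\epsilon$. The slack in the probability is relative, so small risk levels also cost only logarithms.

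**Corollary 1** (One radius for all horizons). *Suppose also that the transition noise is Gaussian with standard deviation $\sigma\le Y$. There is an absolute constant $C$ such that Theorem 2 holds with $\epsilon_t$ replaced by $(2+Cd_yMY^3/\sigma^4)\eta_t$, for all $m$ and $p$ at once.*

Appendix D contains the proof. Under Gaussian noise a system can remain safe for $\exp(\Theta(Y^2/\sigma^2))$ steps. At such horizons the factor $\sqrt m$ is exponential in $Y^2/\sigma^2$, whereas the factor in Corollary 1 is polynomial.

**Remark 1** (The noiseless score). The rates (i) and (ii) also improve recovery of the noiseless score $G=\min_jg(\bar x_j)$ of [1], where $\bar x_j$ is the noiseless rollout. Suppose that $f,g$ are Lipschitz and that the posterior-mean rollout $\hat x_j$ lies in $D$. Lemma 4 of [1] gives a computable envelope with
$$\|\bar x_j-\hat x_j\|\le\bar e_j\le\eta_t\sum_{r=0}^{m-2}(1+L_f)^r.$$
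On $\mathcal E_t$, the score $\min_j\{\mu_t^g(\hat x_j)-b_t(\hat x_j)-L_g\bar e_j\}$ therefore lies between $G-2\eta_t-2L_g\max_j\bar e_j$ and $G$. This replaces $1/\sqrt{\log t}$ by $\eta_t$. The gain in $t$ uses standard tools, and the new part of Theorem 2 is the gain in $m$.

### 5.2 Lower Bounds

A *certifier* makes $t$ adaptive measurements at arbitrary states, safe or not. It then accepts or rejects one given input at one given history. It *has radius* $\epsilon$ on a family of systems if, on each member, it accepts with probability at least $3/4$ when the input is in $U_\epsilon^{\rm int}$, and rejects with probability at least $3/4$ when the input is outside $U^{\rm true}$. Here $D=\mathcal X$.

**Theorem 3** (Lower bounds). *Suppose that Assumption 1 holds and that $\sqrt\nu$ is absolutely continuous, with Fisher information $\mathcal I=4\int((\sqrt\nu)')^2<\infty$. Put $\Delta=1/(2\sqrt{\mathcal It})$. In each case below there is a family $f=f_0+\theta$, with $f_0$ and $g$ known and only the constant $\theta$ unknown, on which no certifier has radius $\epsilon$.*

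*(a) Hazard factor. Assume $\nu(Y)\le\nu(q_{p/m})/8$, and let $\epsilon=\min\{1/2,\ H(p/m)\Delta/32\}$.*

*(b) Resolution factor. Let $N\ge8$ be an integer, $W=N^{d_y}$ and $\epsilon=\frac14(1-e^{-W\nu(0)\Delta})$. Let $w\ge\Delta$ satisfy $\mathbb P(|\varepsilon|\ge w)\le\epsilon/(32m)$. Assume $Y\ge8d_yNw$ and $m\ge20d_yW^2$. The claim then holds for some $p\in[1/32,1/4]$.*

*(c) Noiseless score. Define the interior by $G\ge\epsilon$ and future safety by $G\ge0$, as in [1]. For any $L>1$, the claim holds with an $L$-Lipschitz $f_0$ and any $0<\epsilon<\min\{1,L^{m-2}\Delta\}$.*

Appendix E contains the proof. On these families, the constant kernel with prior mean $f_0$ gives $\eta_t=\widetilde O(t^{-1/2})$.

For noise supported in $[-Y,Y]$, part (a) applies at every horizon, so the dependence of (3) on $m$ and $p$ is optimal up to one logarithm. For Gaussian noise, part (b) allows $w=O(\sigma\sqrt{\log(mt)})$. For fixed $d_y$ and $d_u=1$, it shows that the factor $\min\{M,\sqrt m\}$ is optimal up to logarithms. Part (c) shows that the target of [1] has to change if the exponential factor is to be removed.

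## 6 Conclusion

The exponential cost of certifying future viability comes from certifying a noiseless rollout. For the noisy system, the horizon enters through one logarithm and the hazard rate of the noise at level $p/m$. For Gaussian noise this gives a polylogarithmic radius without any stability assumption.

**Limitations.** Unlike [1], we need a known noise density and a bounded output range, and the model must be accurate on a region containing the noisy trajectories. The rates in $t$ rely on probes, and we do not guarantee that a feasible input exists. Both $M$ and the cost of the recursion grow exponentially with the window lengths. The improvement over $\sqrt m$ begins at horizons of about $M^2$. The example in Theorem 3(b) is discontinuous, so smoother classes may allow a smaller constant. We do not know whether the factor $\Lambda$ is necessary, and we report no experiments.

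## A Algorithm

**Algorithm 1** (Risk-certified safe active learning). In each round $t=1,2,\dots$, given a horizon $m$ and a risk level $p_t$:

1. Measure $f$ and $g$ at a state of $\mathcal P_t$ with the largest current posterior variance.
2. Update the posteriors. Compute (2) and $U_t^{\rm feas}$ at the current history $z$.
3. If $U_t^{\rm feas}\ne\emptyset$, apply an input in it that maximizes $\sigma_t(z,u)$. Complete the $m$-step episode with the greedy continuation, and store its first transition.

Storing every transition only replaces $\gamma_{2t}$ by $\gamma_{(m+1)t}$.

## B Proof for Theorem 1

Work on $\mathcal E_t$. Let $P_j(x)$ be the probability of leaving $\mathcal S$ within $j$ steps from $x$ under the greedy continuation. We show by induction that $P_j\le\widehat Q_{t,j}$.

If $x\notin S_t^{\rm LCB}$, the right side is $1$. Otherwise $x\in\mathcal S$, so $P_1(x)=0$. For $j\ge2$, the induction hypothesis gives
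$$P_j(x)\le\mathbb E\,\widehat R_{t,j-1}\big(\Phi(x,f(x)+\varepsilon)\big)\le\widehat Q_{t,j}(x),$$
since $c=f(x)$ is admissible in (2). As $Q_m^{\mathcal S}\le P_m$, the inclusion follows.

The event $\mathcal E_t$ is determined before episode $t$ starts. Thus the probability that $\mathcal E_t$ holds and episode $t$ is unsafe is at most $p_t$. All probes are safe on $\bigcap_t\mathcal E_t$. Lemma 1 and a union bound finish the proof. □

## C Proof for Theorem 2

Work on $\mathcal E_t$ and drop the index $t$. Theorem 1 gives the second inclusion in (4), and Lemma 4 gives (i) and (ii). It remains to prove the first inclusion.

Let $u\in U_\epsilon^{\rm int}$, $K=D\cap\{g\ge\epsilon\}$, $\tau=p/m$ and $H=H(\tau)$. On $K$ we have $\mu^g-b\ge g-2\eta\ge0$, so $K\subseteq S^{\rm LCB}$.

Run the true system from $x_0=(z,u)$ under a policy that attains $Q_m^K(x_0)$. Extend $f$ by zero outside $\Omega$ so that the run is always defined. Write $x_j=(z_j,u_j)$, $z_{j+1}=\Phi(x_j,f(x_j)+\varepsilon_{j+1})$ and $\mathcal F_j=\sigma(\varepsilon_1,\dots,\varepsilon_j)$. The data are fixed, and all expectations refer to this fresh noise. Define $X_0=\widehat Q_m(x_0)$ and, for $1\le j\le m$,
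$$X_j=\begin{cases}\widehat R_{m-j}(z_j),&x_0,\dots,x_{j-1}\in K,\\ 1,&\text{otherwise.}\end{cases}$$
Put $X_j=X_m$ for $j>m$. Then $X_m$ is the indicator of leaving $K$, so $\mathbb EX_m\le(1-\epsilon)p$. We must show that $X_0\le p$.

**Drift.** Let $\zeta=e^{2H\eta}-1$. We claim that, for $0\le j<m$,
$$\mathbb E[X_{j+1}-X_j\mid\mathcal F_j]\ge-e_j,\qquad e_j:=\zeta\big(\mathbb E[|X_{j+1}-X_j|\mid\mathcal F_j]+2\tau\big).\tag{5}$$
If one of $x_0,\dots,x_j$ is outside $K$, then $X_{j+1}=1$ and (5) is clear. Otherwise $X_{j+1}=h(\varepsilon_{j+1})$, where $h(e)=\widehat R_{m-j-1}(\Phi(x_j,f(x_j)+e))$. Every $c$ admissible in (2) is within $2\eta$ of $f(x_j)$. Hence
$$X_j\le\widehat Q_{m-j}(x_j)\le\max_{|a|\le2\eta}\mathbb E\,h(a+\varepsilon).$$
Lemma 2 with $v=X_j$ gives (5).

**Domination.** Let $\lambda$ be the measure on $\mathcal Z$ given by $\nu(0)^{d_y}$ times Lebesgue measure on the outputs, times counting measure on the inputs. Its mass is $M-2$.

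Let $j\ge d_y$. Each output in $z_j$ has conditional density at most $\nu(0)$ given its past. So, given $\mathcal F_{j-d_y}$, these outputs have joint density at most $\nu(0)^{d_y}$. Summing over the possible input blocks gives $\mathbb P(z_j\in E\mid\mathcal F_{j-d_y})\le\lambda(E)$ for Borel $E\subseteq\mathcal Z$.

If $X_j\notin\{0,1\}$, then $j<m$, $z_j\in\mathcal Z$ and $X_j=\widehat R_{m-j}(z_j)$. The conditional law of $X_j$ given $\mathcal F_{j-d_y}$ is therefore at most
$$\lambda_j:=\delta_0+\delta_1+\lambda\circ\widehat R_{(m-j)_+}^{-1},$$
where $\delta_0,\delta_1$ are point masses. Each $\lambda_j$ has mass $M$. Since $\widehat R_{(m-j)_+}$ is nonincreasing in $j$, the integral $\int\phi\,d\lambda_j$ is nondecreasing in $j$ for every nonincreasing $\phi$.

**Conclusion.** Let $\Gamma=\sum_{j<m}\mathbb Ee_j$. Lemma 3 with $n=d_y$, together with $m\tau=p$ and $\kappa\ge1$, gives
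$$\Gamma\le\zeta\big(25\kappa(p+\Gamma)+2p\big)\le27\zeta\kappa(p+\Gamma).$$
By (3), $120\kappa H\eta\le\epsilon<1$. Hence $\zeta\le2.1H\eta$ and $27\zeta\kappa\le\epsilon/2$. It follows that $\Gamma\le\epsilon p$. Summing (5) yields $X_0\le\mathbb EX_m+\Gamma\le p$, so $u\in U^{\rm feas}$. □

### C.1 Auxiliary lemmas for Theorem 2

**Lemma 2** (Shifting the noise). *Let $\tau\in(0,1/2]$, $H=H(\tau)$ and $v\in[0,1]$. For every Borel $h:\mathbb R\to[0,1]$ and every $a\in\mathbb R$,*
$$|\mathbb Eh(a+\varepsilon)-\mathbb Eh(\varepsilon)|\le(e^{H|a|}-1)\big(\mathbb E|h(\varepsilon)-v|+2\tau\big).$$

*Proof.* A log-concave density has a nondecreasing hazard rate, so $\nu\le H\bar F$ to the left of $q_\tau$. To the right of $q_\tau\ge0$ we have $\nu\le\nu(q_\tau)=H\tau$. Thus $\nu\le H(\bar F+\tau)$, and $\log(\bar F+\tau)$ is $H$-Lipschitz.

Let $a\ge0$ and let $\phi:\mathbb R\to[0,1]$ be Borel. By log-concavity, the ratio $\nu(s-a)/\nu(s)$ is nondecreasing in $s$. So $\nu(s-a)-e^{Ha}\nu(s)$ changes sign at most once, from negative to positive. Therefore
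$$\mathbb E\phi(a+\varepsilon)-e^{Ha}\mathbb E\phi(\varepsilon)\le\sup_c\big[\bar F(c-a)-e^{Ha}\bar F(c)\big]\le(e^{Ha}-1)\tau.$$
Applying this to translates and reflections of $\phi$ shows that $a\mapsto\log(\mathbb E\phi(a+\varepsilon)+\tau)$ is $H$-Lipschitz. Hence, for all real $a$,
$$|\mathbb E\phi(a+\varepsilon)-\mathbb E\phi(\varepsilon)|\le(e^{H|a|}-1)(\mathbb E\phi(\varepsilon)+\tau).$$
Add these bounds for $\phi=(h-v)_+$ and $\phi=(v-h)_+$. □

**Lemma 3** (Variation under dominated transitions). *Let $m\ge2$, $n\ge1$, $p\in(0,1/4]$ and $\Lambda=\log(1+m/p)$. Let $(X_j)_{j\ge0}$ be an adapted process in $[0,1]$ with $X_j=X_m$ for $j\ge m$ and $\mathbb EX_m\le p$. Assume the following.*

*(A) For $j<m$, $\mathbb E[X_{j+1}-X_j\mid\mathcal F_j]\ge-e_j$, where $e_j\ge0$ is adapted and $\Gamma:=\sum_{j<m}\mathbb Ee_j<\infty$.*

*(B) There are deterministic measures $\lambda_0,\lambda_1,\dots$ of mass $M$ on $[0,1]$ such that, for $j\ge n$, the conditional law of $X_j$ given $\mathcal F_{j-n}$ is at most $\lambda_j$.*

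*(C) For every nonincreasing $\phi$, the integral $\int\phi\,d\lambda_j$ is nondecreasing in $j$.*

*Then*
$$\sum_{j<m}\mathbb E|X_{j+1}-X_j|\le25\min\{nM\Lambda,\sqrt{m\Lambda}\}\,(p+\Gamma).$$

*Proof.* Write $T_l=\sum_{j=0}^{m-1}\mathbb E|X_{j+l}-X_j|$ and $\tau=p/m$. Set $e_j=0$ for $j\ge m$. Note that $M\ge1$ and $\Lambda\ge1$.

*Step 1: a convexity inequality.* Let $v\in[0,1]$ and $c>0$, and suppose that $\Psi\in C^2[0,1]$ satisfies $\Psi''(s)\ge1/(|s-v|+c)$. Taylor's formula gives
$$\Psi(x)-\Psi(v)-\Psi'(v)(x-v)\ge\chi(|x-v|),\qquad \chi(r)=\int_0^r\frac{r-s}{s+c}\,ds.$$
The function $\chi$ is convex, and $\chi(r)\ge r^2/(2(r+c))$. For a random variable $X\in[0,1]$ with $r=\mathbb E|X-v|$, Jensen's inequality gives
$$\mathbb E\big[\Psi(X)-\Psi(v)-\Psi'(v)(X-v)\big]\ge\frac{r^2}{2(r+c)}.\tag{6}$$

*Step 2: a potential built from the dominating measures.* Define $\Psi_j$ by $\Psi_j(0)=0$ and
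$$\Psi_j'(v)=\int\psi(v-a)\,\lambda_j(da),\qquad \psi(s)=\int_{-1}^s\frac{ds'}{|s'|+\tau}\quad(-1\le s\le1).$$
Since $0\le\psi\le2\Lambda$, we have $0\le\Psi_j'\le2M\Lambda$. Since $\psi(v-a)$ decreases in $a$, condition (C) gives $\Psi_j\le\Psi_{j+1}$.

Fix $l\in\{n,n+1\}$, and let $r_j=\mathbb E[|X_{j+l}-X_j|\mid\mathcal F_j]$. By (B) and the tower property, the conditional law of $X_{j+l}$ given $\mathcal F_j$ is at most $\lambda_{j+l}$. Jensen's inequality then gives
$$\Psi_{j+l}''(s)=\int\frac{\lambda_{j+l}(da)}{|s-a|+\tau}\ge\mathbb E\Big[\frac1{|s-X_{j+l}|+\tau}\,\Big|\,\mathcal F_j\Big]\ge\frac1{|s-X_j|+r_j+\tau}.$$
Apply (6) conditionally, with $v=X_j$ and $c=r_j+\tau$. Its right side is at least $r_j/4-\tau/8$. Bound the linear term by (A), and use $\Psi_{j+l}(X_j)\ge\Psi_j(X_j)$. This gives
$$\frac{\mathbb Er_j}{4}-\frac\tau8\le\mathbb E\Psi_{j+l}(X_{j+l})-\mathbb E\Psi_j(X_j)+2M\Lambda\sum_{i=j}^{j+l-1}\mathbb Ee_i.$$

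Now sum over $0\le j<m$. The potential terms telescope to at most $\sum_{j=m}^{m+l-1}\mathbb E\Psi_j(X_m)\le2lM\Lambda p$, and each $e_i$ occurs at most $l$ times. Therefore
$$T_l\le8lM\Lambda(p+\Gamma)+p/2.$$
The triangle inequality $|X_{j+1}-X_j|\le|X_{j+n+1}-X_j|+|X_{j+n+1}-X_{j+1}|$ gives $T_1\le T_{n+1}+T_n$. Hence
$$T_1\le8(2n+1)M\Lambda(p+\Gamma)+p\le25nM\Lambda(p+\Gamma).$$

*Step 3: the square-root bound.* Take $\Psi(0)=0$ and $\Psi'(v)=\log(1+v/p)\in[0,\Lambda]$. Now let $r_j=\mathbb E[|X_{j+1}-X_j|\mid\mathcal F_j]$. Inequality (6) applies with $v=X_j$ and $c=X_j+p$. Summing as before gives
$$\sum_{j<m}\mathbb E\frac{r_j^2}{2(r_j+X_j+p)}\le\Lambda(p+\Gamma).$$
By (A), $\mathbb EX_j\le p+\Gamma$ for all $j$, so $\mathbb E(r_j+X_j+p)\le4(p+\Gamma)$. The Cauchy–Schwarz inequality yields $T_1^2\le8m\Lambda(p+\Gamma)^2$. □

**Lemma 4** (Decay of the model error). *Statements (i) and (ii) of Theorem 2 hold.*

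*Proof.* Let $v_i\le1$ be the posterior variance at the $i$-th stored state just before it is added. The chain rule for the log determinant gives
$$\sum_iv_i\le(1+\sigma_\varepsilon^2)\sum_i\log(1+v_i/\sigma_\varepsilon^2)\le2(1+\sigma_\varepsilon^2)\gamma_{2t}.$$
If $\xi\in\mathcal P_s$ with $s\le t$, then $\sigma_t^2(\xi)$ is at most the variance of the probe chosen in round $s$. A state offered in at least $\rho t$ rounds thus satisfies
$$\sigma_t(\xi)\le s_t:=\sqrt{2(1+\sigma_\varepsilon^2)\gamma_{2t}/(\rho t)}.$$
We also use the standard identity
$$\sigma_t(x)=\sup\Big\{|h(x)|:\ \|h\|_k^2+\sigma_\varepsilon^{-2}\sum_{\text{stored }\xi}h(\xi)^2\le1\Big\}.\tag{7}$$
Under Definition 1 we have $h(x)=\sum_ia_ih(\xi_i)$, so $\sigma_t\le As_t$ on $D$. This proves (i).

For (ii), rescale to unit length scale. Here $\gamma_{2t}$ is polylogarithmic in $t$ [18, Theorem 5], and we may take $\rho=1$ on the probe cube. Any $h$ admissible in (7) satisfies $|h|\le s_t$ on that cube. It also has the expansion
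$$e^{|x|^2/2}h(x)=\sum_\alpha c_\alpha\frac{x^\alpha}{\sqrt{\alpha!}},\qquad\sum_\alpha c_\alpha^2\le1.$$
Let $P$ be the part of degree at most $n$. Below, $C$ denotes constants that depend only on the two cubes. By Cauchy–Schwarz, the remainder on $\Omega$ is at most $(\sum_{j>n}|x|^{2j}/j!)^{1/2}\le C^n/\sqrt{n!}$.

By Chebyshev's extremal property, a polynomial of degree $n$ bounded by $1$ on $[-1,1]$ is bounded by $(2R)^n$ on $[-R,R]$ for $R\ge1$. Apply this to $P$ along lines through the center of the probe cube. We obtain
$$\sup_\Omega|h|\le C^n\big(s_t+1/\sqrt{n!}\big).$$
For $n=\lceil2\log t/\log\log t\rceil$ and large $t$, we have $n!\ge t$ and $C^n=t^{o(1)}$. Identity (7) gives (ii). □

## D Proof of Corollary 1

If $U_\epsilon^{\rm int}$ is empty, Theorem 1 suffices. Otherwise, let $a=\mathbb P(|\varepsilon|>Y)$. Whatever its conditional mean, each output leaves $[-Y,Y]$ with probability at least $a$. Thus $1-(1-a)^{m-1}\le p$, which gives $(m-1)a\le2p$ and $m/p\le4/a$.

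Since $\sigma\le Y$, we have $\log(1/a)=O(Y^2/\sigma^2)$. Hence $\Lambda=O(Y^2/\sigma^2)$ and $H(p/m)=O(Y/\sigma^2)$. Substituting into (3) proves the claim. □

## E Proof for Theorem 3

We have $\int(\sqrt{\nu(s-a)}-\sqrt{\nu(s)})^2ds\le a^2\mathcal I/4$. If two values of $\theta$ differ by at most $\Delta$, each measurement therefore has conditional Hellinger affinity at least $1-1/(32t)$. Integrating out the measurements from last to first, the two transcripts have affinity at least $31/32$. Their total variation distance is then at most $\sqrt{1-(31/32)^2}<1/4$. In each case it suffices to find two such values, one making the input interior and the other placing it outside $U^{\rm true}$.

**Part (a).** Take $f_0=0$, $g=1$, $\theta\in[0,Y]$ and any history in $\mathcal Z$. Put $\tau=p/m$ and $H=H(\tau)$. Every input has risk
$$Q(\theta)=1-(1-a(\theta))^{m-1},\qquad a(\theta)=\bar F(Y-\theta)+\bar F(Y+\theta),$$
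which is continuous and nondecreasing. The hypothesis gives $Y>q_\tau$ and $\nu(Y+\theta)\le H\tau/8$. Monotonicity of the hazard rate then gives $\bar F(Y+\theta)\le\tau/8$. In particular $Q(0)\le p/4$, while $Q(Y)\ge1/2\ge2p$.

Suppose that $Q(\theta)\in[p/2,2p]$. Then $a(\theta)\ge\tau/2$, so $\bar F(Y-\theta)\ge3\tau/8$. If $Y-\theta\le q_\tau$, then $\nu(Y-\theta)\ge H\tau$. Otherwise $\nu(Y-\theta)\ge H\bar F(Y-\theta)\ge3H\tau/8$. In both cases $a'(\theta)\ge H\tau/4$, and
$$Q'(\theta)\ge(m-1)(1-Q(\theta))\,a'(\theta)\ge pH/16.$$
The values of $\theta$ with risks $(1-\epsilon)p$ and $(1+\epsilon)p$ thus differ by at most $32\epsilon/H\le\Delta$.

**Part (b).** Write $n=d_y$ and take $g=1$. We make the output window store a counter with $n$ digits in base $N$.

The symbols are *halt* and the triples $(i,a,c)$, with position $i\in\{1,\dots,n\}$, digit $a\in\{0,\dots,N-1\}$ and carry $c\in\{-1,0,1\}$. Position $1$ is the least significant. Assign to these $3nN+1$ symbols disjoint open intervals of length $4w$ in $[-Y,Y]$. An output is read as the symbol whose interval contains it. To write a symbol, $f_0$ returns the center of its interval. The rule depends on the newest symbol:

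- If it is *halt*, or has position $n$ and carry $-1$, write *halt*.
- If it has position $n$ and carry $1$, return $2Y$.
- Otherwise, let $c$ be its carry if its position is below $n$. If its position is $n$, let $c$ be the sign of the newest output minus its center. Let $(i,a,\cdot)$ be the oldest symbol in the window. Write $(i,a',c')$, where $a+c=Nc'+a'$.

On unreadable windows set $f_0=0$. Every sweep of $n$ outputs adds $\pm1$ to the counter. Reaching $W$ causes a violation, and reaching $-1$ halts the system safely. Choose the initial history so that the first sweep moves the counter to $s=\lfloor W/8\rfloor$.

Outside an event of probability at most $\epsilon/32$, all noises are smaller than $w$ in absolute value, and all symbols are read correctly for $|\theta|\le\Delta$. The counter then follows a random walk from $s$ with up-probability $\mathbb P(\theta+\varepsilon>0)$. Let $Q^\circ(\theta)$ be the probability that this walk reaches $W$ before $-1$ within $\lfloor(m-2)/n\rfloor-1\ge16W^2$ steps. The true risk satisfies $|Q(\theta)-Q^\circ(\theta)|\le\epsilon/32$.

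The fair walk is absorbed at $W$ with probability $(s+1)/(W+1)\in[1/8,1/4]$, and its mean absorption time is at most $W^2$. Markov's inequality gives $Q^\circ(0)\in[1/16,1/4]$.

For $\theta=-\Delta$, write the up-probability as $(1-\beta)/2$. The hazard rate on $[0,\infty)$ is at least $2\nu(0)$, so $1-\beta=2\bar F(\Delta)\le e^{-2\nu(0)\Delta}$. A path that reaches $W$ has $W-s\ge W/2$ more up-steps than down-steps. Its likelihood ratio against the fair walk is therefore at most $(1-\beta)^{W/2}\le1-4\epsilon$. Hence $Q^\circ(-\Delta)\le(1-4\epsilon)Q^\circ(0)$.

Set $p=(1-\epsilon)Q^\circ(0)\in[1/32,1/4]$. Then
$$Q(0)\ge(1-\epsilon/2)Q^\circ(0)>p,\qquad Q(-\Delta)\le(1-7\epsilon/2)Q^\circ(0)\le(1-\epsilon)p.$$

**Part (c).** Let $y$ denote the newest output in the regressor. Take $f_0=Ly$, $g=\epsilon-y$ and a history with zero outputs. For $\theta=0$, the noiseless outputs remain zero and $G=\epsilon$. For $\theta=\Delta$, the last of the $m$ regressors has $y\ge L^{m-2}\Delta>\epsilon$, so $G<0$. □
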